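# Shape derivatives in elasto-plastic torsion for rough and for hollow cross sections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the minimizer of the torsion energy, with a constant load and the constraint $|\nabla u|\le1$, depends on the domain. For zero boundary values we prove that it is differentiable in $H^1$ under Lipschitz deformations of an arbitrary bounded open subset of $\mathbb R^N$. The derivative is linear in the deformation, and the energy has a second order expansion. Nothing is assumed about the boundary or the free boundary. The same holds for sections with finitely many holes, provided no plastic segment joins a hole to the exterior or to another hole. When such segments occur, the derivative can fail to exist, even for a circular tube. For plane $C^2$ sections and $C^2$ deformations we give a necessary condition and a sufficient condition for its existence. They coincide when the wall thickness grows quadratically away from these segments.

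**Key-words:** gradient constraint, elasto-plastic torsion, shape derivative, second order tangent sets

## 1 Introduction

This paper concerns the effect of a change of domain on a variational inequality with a pointwise bound on the gradient. Bednarczuk, Pierre, Rouy and Sokołowski [1] calculated tangent sets to such a constraint in $W^{1,\infty}$, with plasticity and shape optimization in view. Their leading example was the twisted elasto-plastic rod. We carry out the shape sensitivity analysis of that example.

A *section* is a nonempty bounded open set $\Omega\subset\mathbb R^N$, $N\ge2$, together with a partition of $H=\mathbb R^N\setminus\Omega$ into closed sets $H_0,\dots,H_m$. The *holes* $H_1,\dots,H_m$ are compact and have nonempty interior. The choice $m=0$, called a *solid* section, is allowed for every $\Omega$.

Let $K$ be the set of 1-Lipschitz functions on $\mathbb R^N$ which vanish on $H_0$ and are constant on each hole. For a constant twist $f>0$, the stress function $u=u_\Omega$ minimizes
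$$J(w)=\int_{\mathbb R^N}\Big(\tfrac12|\nabla w|^2-fw\Big)\qquad\text{over }w\in K .$$
For a simply connected plane section, $K$ is the set $K_1$ of [1]. See Lanchon [9] for the model with holes.

Let $Y$ be the closure in $H^1(\mathbb R^N)$ of the span of $K$, with norm $\|\nabla w\|_2$. We write $c_i(w)$ for the value of $w\in Y$ on $H_i$, and $c_i=c_i(u)$. The elements of $Y$ with all $c_i(w)=0$ form $H_0^1(\Omega)$.

Given a Lipschitz field $V$ on $\mathbb R^N$, put
$$T_t=I+tV,\qquad u_t=u_{T_t\Omega}\circ T_t,\qquad v_t=(u_t-u)/t .$$
We want to know when $v_t$ has a limit $\dot u$ in $Y$ as $t\to0$, and to calculate this material derivative.

Set $d_i=\operatorname{dist}(\cdot,H_i)$, $d=\min_i d_i$, $\ell_{ij}=\operatorname{dist}(H_i,H_j)$, and let $\pi_ix$ be a point of $H_i$ nearest to $x$. Define
$$Q_i=\{x\in\mathbb R^N:\ |u(x)-c_i|=d_i(x)\},\qquad E=\mathbb R^N\setminus\textstyle\bigcup_iQ_i .$$
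Thus $Q_i$ consists of $H_i$ and the plastic zone attached to it, and $E$ is the elastic zone.

A *bridge* is a segment $[p,q]$ with $p\in H_i$, $q\in H_j$, $i\ne j$, and $u(q)-u(p)=|q-p|$. A bridge exists exactly when $|c_i-c_j|=\ell_{ij}$ for some $i\neq j$. Solid sections have none.

Let $\mathcal D$ consist of the Lipschitz functions $\xi\in Y$ which equal $c_i(\xi)$ near $Q_i$ for every $i$, and let $Y_e$ be its closure. With $A'=(\operatorname{div}V)I-DV-DV^T$, the derivative will be the solution $v\in Y$ of the linear problem
$$v=c_i(v)+\nabla u\cdot(V-V\circ\pi_i)\quad\text{a.e. on }Q_i\cap\Omega,\quad 0\le i\le m,\tag{1.1}$$
$$\int(\nabla v+A'\nabla u)\cdot\nabla\xi=f\int\xi\operatorname{div}V\qquad\forall\,\xi\in Y_e .\tag{1.2}$$

We treat two cases.

**(A)** *There is no bridge, and $V$ is Lipschitz.* Then $\dot u$ always exists and is linear in $V$, and the energy has a second order expansion (Theorem 5.1).

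**(B)** *$N=2$, and $\Omega$ and $V$ are of class $C^2$.* If the wall thickness grows quadratically away from the bridges, then $\dot u$ exists if and only if the first variations of their lengths can be absorbed by changing the constants $c_i$. Otherwise $\|v_t\|_Y\to\infty$ (Theorem 6.3).

The reduction of the torsion problem to an obstacle problem is due to Brezis and Sibony [4]. For its free boundary see [5]. Sokołowski and Zolésio [16, Chapter 4] studied shape sensitivity for smooth solid sections, within Mignot's theory of conical derivatives [12]. Perturbations of smooth obstacles with a regular free boundary are treated in [15], and load perturbations in plasticity with hardening in [6]. In perfect plasticity, shape gradients are computed after regularization [11].

On arbitrary open sets, differentiability is classical for the unconstrained problem [8, Chapter 5]. With a moving gradient constraint, the usual rescaling argument gives only a square root modulus of continuity, see [14]. Moreover, the obstacle $d$ need not be differentiable in $H^1$ with respect to the domain, because its ridge moves. We know of no earlier differentiability theorem for rough sections or for sections with bridges.

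Our method is suggested by the following result.

**Proposition 1.1** ([1, Theorem 3.1]) *Let $g\ge0$ in $L^\infty$, and let $h$ be tangent to the positive cone at $g$. Then $w$ belongs to the second order tangent set at $(g,h)$ if and only if $\|[g+th+\frac{t^2}2w]_-\|_\infty=o(t^2)$ as $t\downarrow0$.*

Taking a large constant for $w$, we see that this set is nonempty exactly when $\|[g+th]_-\|_\infty=O(t^2)$. We show that a single direction with this property, for both signs of $t$, is enough to differentiate $u$. We then construct such directions. The derivative is linear because strict complementarity holds automatically (Proposition 2.2).

## 2 Multipliers and the plastic zone

We use three elementary facts.

**(F1)** If $w\in H^1(\Omega)$ and $|w|\le Cd$, then $w$ is the $H^1$ limit of the compactly supported functions $\operatorname{sign}(w)(|w|-s)_+$ as $s\downarrow0$. Hence $w\in H_0^1(\Omega)$. Also $\int_\Omega\nabla g\cdot\nabla w=-\int_\Omega w\Delta g$ whenever $g\in H^1(\Omega)$ and $|\Delta g|\le C/d$.

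**(F2)** Let $w\in K\cap C^1(\Omega)$, and define $Q_i(w)$ as for $u$. If $x\in Q_i(w)\cap\Omega$, then $w$ has slope $\pm1$ on $[\pi_ix,x]$, so
$$|\nabla w(x)|=1,\qquad \pi_ix=x-(w(x)-c_i(w))\nabla w(x).\tag{2.1}$$
If also $x\in Q_j(w)$ with $j\ne i$, then $|c_i(w)-c_j(w)|=|\pi_ix-\pi_jx|\ge\ell_{ij}$. The same lower bound holds if $Q_i(w)$ meets $H_j$. So the sets $Q_i(w)$ are disjoint when $w$ has no bridge.

**(F3)** If $q\ge0$ and $|\Delta q|\le M$ in the ball $B(x,s)$, then $|\nabla q(x)|\le C_N(q(x)/s+Ms)$. This follows by comparing $q$ with its nonnegative harmonic replacement.

Let $X'=\Omega\times\{0,\dots,m\}\times\{\pm1\}$, with Lebesgue measure on each copy of $\Omega$. Let $X$ be $X'$ together with one atom of mass one for each ordered pair $(i,j)$, $i\ne j$. Define
$$Lw(x,i,\sigma)=\sigma(w(x)-c_i(w)),\qquad b(x,i,\sigma)=d_i(x),$$
$$Lw(i,j)=c_j(w)-c_i(w),\qquad b(i,j)=\ell_{ij}.$$
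Then $Lw\le b$ for $w\in K$. A *multiplier* is a function $\nu\ge0$ on $X$ such that $\nu b$ is bounded, $\nu(b-Lu)=0$, and
$$-J'(u)g=\int_X\nu\,Lg\qquad\text{for all }g\in Y\text{ with }Lg/b\text{ bounded}.\tag{2.2}$$

**Proposition 2.1** *Suppose that each $H_i$ is a union of closed balls of radius $r\ge0$, which is no restriction if $r=0$. There is a multiplier with $\nu b\le C(N,f,\operatorname{diam}\Omega)$ and*
$$\nu(x,i,\sigma)\le(\sigma f)_++\frac{N-1}{d_i(x)+r}.\tag{2.3}$$

**Proof.** The first two steps are the standard translation argument (cf. [17]) and the Lewy–Stampacchia inequality [10].

$1^\circ$. For $0<\varepsilon<1/2$, let $w$ minimize $J$ over $Y$ subject to $Lw\le b$ on $X'$ and $Lw\le(1-\varepsilon)b$ on the atoms. The functions
$$\phi=\max_i(c_i(w)-d_i),\qquad\psi=\min_i(c_i(w)+d_i)$$
are 1-Lipschitz and equal $c_i(w)$ on $H_i$. By (F1), every $H^1$ function between them is admissible. This applies to
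$$w_1=\max(w,w(\cdot+h)-|h|),\qquad w_2=\min(w,w(\cdot-h)+|h|).$$
Translation invariance gives $J(w_1)+J(w_2)=2J(w)$. By uniqueness $w_1=w$ for every $h$, so $w\in K$.

$2^\circ$. Put $\mu=f+\Delta w$ in $\Omega$. For $0\le\zeta\in C_c^\infty(\Omega)$ and $s>0$, let $\eta=(w+s\zeta-\psi)_+$. The function $w+s\zeta-\eta$ is admissible, and $\Delta\psi\le(N-1)/d$. Therefore
$$\begin{aligned}s\langle\mu,\zeta\rangle&\le\int\big(f\eta-\nabla\psi\cdot\nabla\eta-|\nabla\eta|^2+s\nabla\zeta\cdot\nabla\eta\big)\\&\le\int\Big(f+\frac{N-1}d\Big)\eta+\frac{s^2}4\int|\nabla\zeta|^2 .\end{aligned}$$
Divide by $s$, let $s\to0$, and argue in the same way with $\phi$. This gives
$$-\frac{N-1}d\,1_{\{w=\phi\}}\le\mu\le\Big(f+\frac{N-1}d\Big)1_{\{w=\psi\}} .$$
Hence $w\in W^{2,p}_{loc}(\Omega)$ for all finite $p$.

$3^\circ$. By (F2) the sets $Q_i(w)$ are disjoint. On $Q_i(w)\cap\Omega$, with $\sigma=\operatorname{sign}(w-c_i(w))$, put $\nu(x,i,\sigma)=\sigma\mu(x)\ge0$. Put $\nu=0$ elsewhere on $X'$.

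At such a point $x$, let $\bar B(y,r)\subset H_i$ contain $\pi_ix$. The function $|\cdot-y|-r$ touches $\sigma(w-c_i(w))$ from above at $x$. Since $w$ is twice differentiable a.e., (2.3) follows.

Choose smooth $\chi_i$ equal to 1 near $Q_i(w)$ and to 0 near the other $Q_j(w)$. For $k=(k_0,\dots,k_m)$ with $k_0=0$, put $\chi^k=\sum k_i\chi_i$. If $k_j\le k_i$ at every active atom $(i,j)$, then $w+s\chi^k$ is admissible for small $s>0$. Farkas' lemma gives numbers $\nu(i,j)\ge0$, zero at the inactive atoms, with
$$-J'(w)\chi^k=\sum\nu(i,j)(k_j-k_i).$$
Given $g$, take $k_i=c_i(g)$ and apply (F1) to $g-\chi^k$. This proves (2.2) with $w$ in place of $u$. The choice $g=w$ bounds $\nu b$ on the atoms.

$4^\circ$. Since $w\in K$ and $J(w)\le J((1-\varepsilon)u)$, we have $w\to u$ uniformly and weakly in $Y$ as $\varepsilon\to0$. A weak* limit of $\nu b$ in $L^\infty(X)$ gives the required multiplier. □

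From now on $\mu=f+\Delta u$. Every multiplier satisfies $\mu=\sum_{i,\sigma}\sigma\nu(\cdot,i,\sigma)$. Thus $\mu=0$ on $E$, $|\Delta u|\le C/d$, and $u\in W^{2,p}_{loc}(\Omega)\cap C^1(\Omega)$.

The next result says that the plastic zone has no part which is visible to $H^1$ but not to $\mu$.

**Proposition 2.2** *If $w\in H_0^1(\Omega)$ vanishes a.e. on $\{\mu\ne0\}$, then $w\in H_0^1(E)$.*

**Proof.** Approximate $w_\pm$ by $\min(w_\pm,\zeta_n)$, where $0\le\zeta_n\in C_c^\infty(\Omega)$ tend to $w_\pm$. We may therefore assume that $w$ is bounded and has compact support in $\Omega$.

Put $a=1-|\nabla u|^2$ and, as in the usual proof of Hardy inequalities, $\zeta=w^2/(a+\varepsilon)$. The gradient of $\zeta\partial_ku$ vanishes a.e. on $\{\mu\ne0\}$. Hence
$$\int\nabla\partial_ku\cdot\nabla(\zeta\partial_ku)=\int\Delta u\,\partial_k(\zeta\partial_ku)=\int\mu\,\partial_k(\zeta\partial_ku)=0 .$$
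Summation over $k$ gives $\int\nabla a\cdot\nabla\zeta=2\int\zeta|D^2u|^2$. Almost everywhere on $\{w\ne0\}$ we have $\Delta u=-f$, so $|D^2u|^2\ge f^2/N$. Expanding $\nabla\zeta$ and using Young's inequality, we get
$$\frac{f^2}N\int\frac{w^2}{a+\varepsilon}+\frac14\int\frac{w^2|\nabla a|^2}{(a+\varepsilon)^2}\le\int|\nabla w|^2 .$$

The first term shows that $w=0$ a.e. on $\{a=0\}$. The second shows that the functions $w\min(1,(a/\varepsilon-1)_+)$ are bounded in $H^1$. They tend to $w$ a.e. and have compact support in $\{a>0\}$, which is contained in $E$ by (2.1). □

We shall need the following property of a section.

**(P)** *Let $w\in Y$. Suppose that for a.e. $x$ with $\mu(x)\ne0$ there is an $i$ with $x\in Q_i$ and $w(x)=c_i(w)$. Then $w\in Y_e$.*

It holds when there is no bridge. Indeed, the $Q_i$ are then disjoint, so some $\chi\in\mathcal D$ has the same constants as $w$, and Proposition 2.2 applies to $w-\chi$. For case (B) it is proved in Section 6.

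## 3 Second order expansion of the distance function

Put $d_i^t(x)=\operatorname{dist}(T_tx,T_tH_i)$. The following result uses only that $H_i$ is closed and $V$ is Lipschitz.

**Proposition 3.1** *For a.e. $x\in\Omega$,*
$$d_i^t(x)=d_i(x)+t\,d_i'(x)+t^2d_i''(x)+o(t^2)\qquad(t\to0).$$
*With $p=\pi_ix$, $a=V(x)-V(p)$, $M=D\pi_i(x)$ and $B=D(V\circ\pi_i)(x)$, the coefficients are given by*
$$d_id_i'=(x-p)\cdot a,\qquad 2d_id_i''+(d_i')^2=\min_{h\in\mathbb R^N}\Gamma(h),$$
$$\Gamma(h)=Mh\cdot h-2a\cdot Mh-2(x-p)\cdot Bh+|a|^2 .$$

**Proof.** The function
$$\varphi(x)=\tfrac12(|x|^2-d_i(x)^2)=\max_{y\in H_i}\big(x\cdot y-\tfrac12|y|^2\big)$$
is convex, and $\pi_ix\in\partial\varphi(x)$. By the Alexandrov–Mignot theorem [12], [13, Chapter 13], for a.e. $x$ there is a symmetric matrix $M\geq0$ such that
$$\partial\varphi(x+h)\subset p+Mh+o(|h|),\qquad\varphi(x+h)=\varphi(x)+p\cdot h+\tfrac12Mh\cdot h+o(|h|^2).$$
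So $V\circ\pi_i$ is pointwise Lipschitz a.e., and hence differentiable a.e. by Stepanov's theorem [7, 3.1.9]. Fix a point $x$ with these properties.

For $y\in H_i$ write
$$\eta=\frac{y-p}t,\qquad\zeta=\frac{V(y)-V(p)}t,\qquad q=\frac{|x-y|^2-d_i(x)^2}{t^2}.$$
Using $y$ as a competitor in $\varphi(x+th)$ gives, uniformly for bounded $h$,
$$q\ge2h\cdot\eta-Mh\cdot h-o(1).\tag{3.1}$$
Equality holds up to $o(1)$ when $y=\pi_i(x+th)$. We also have the identity
$$\frac{|T_tx-T_ty|^2-d_i^2-2t(x-p)\cdot a}{t^2}=q-2a\cdot\eta-2(x-p)\cdot\zeta+2t\eta\cdot\zeta+|a-t\zeta|^2 .\tag{3.2}$$
For $y=\pi_i(x+th)$ the right side tends to $\Gamma(h)$. This gives the upper bound.

Now let $y=y_t$ minimize (3.2). Then $y_t\to p$, and the minimum lies between $q-C|\eta|$ and $|a|^2$. Taking $h=(C+1)\eta/|\eta|$ in (3.1) shows that $\eta$ and $q$ are bounded.

Let $\eta\to\bar\eta$ along a sequence. By (3.1), $\bar\eta$ is orthogonal to $\ker M$. Thus $\bar\eta=M\bar h$ for some $\bar h$, and $\liminf q\ge M\bar h\cdot\bar h$. Since $y_t=\pi_i(x+t\bar h)+o(t)$ and $V$ is Lipschitz, $\zeta\to B\bar h$. The lower limit of (3.2) is therefore at least $\Gamma(\bar h)$. Taking square roots finishes the proof. □

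## 4 The derivative along a second order tangent direction

Throughout this section we are in case (A) or (B), and $|t|\operatorname{Lip}V\le1/2$. We use the weight $\omega=b$ in case (A) and $\omega=1$ in case (B).

Composition with $T_t$ turns the energy into
$$J_t(w)=\int\Big(\tfrac12A_t\nabla w\cdot\nabla w-fj_tw\Big),\qquad j_t=\det DT_t,\quad A_t=j_tDT_t^{-1}DT_t^{-T}.$$
Here $A_t=I+tA'+O(t^2)$ and $j_t=1+t\operatorname{div}V+O(t^2)$ in $L^\infty$.

Define $b_t$ like $b$, using $d_i^t$ and $\ell_{ij}^t=\operatorname{dist}(T_tH_i,T_tH_j)$. On $X'$ put $b'=d_i'$. Clearly $|b_t-b|\le|t|(\operatorname{Lip}V)b$. If the points $x,y$ realize the distance $b$, then
$$b_t\le b+t\,\frac{x-y}{|x-y|}\cdot(V(x)-V(y))+\tfrac12t^2(\operatorname{Lip}V)^2b .\tag{4.1}$$

Applying Proposition 2.1 to $T_t\Omega$ and changing variables, we get $\nu_t\ge0$ with
$$\omega\nu_t\le C,\qquad\nu_t(b_t-Lu_t)=0,\qquad-J_t'(u_t)g=\int_X\nu_tLg$$
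for all $g\in Y$ with $Lg/\omega$ bounded. In case (B) we use that the sets $T_tH_i$ satisfy a uniform interior ball condition for small $t$. The last identity then extends to all of $Y$ by density.

We start with a necessary condition.

**Proposition 4.1** *Suppose that $v_t\rightharpoonup v$ in $Y$ along a sequence $t\to0$. Along a subsequence, $\omega\nu_t$ converges weakly\* to $\omega\nu$, where $\nu$ is a multiplier and $\nu(Lv-b')=0$ a.e. on $X'$.*

**Proof.** The $u_t$ are equi-Lipschitz, so $u_t\to u$ uniformly as well as in $Y$. Hence any weak* limit gives a multiplier.

By compactness and Proposition 3.1, $y_t=Lv_t-(b_t-b)/t$ tends to $Lv-b'$ in $L^2(X')$. Since $ty_t=(b-Lu)-(b_t-Lu_t)$, we have
$$t\,\omega\nu\,y_t\le0\le t\,\omega\nu_t\,y_t .$$
Take a subsequence on which $t$ has constant sign, divide by $|t|$, and pass to the limit. □

**Definition 4.1** A *corrector* for $V$ is a function $z\in Y$ with $|Lz|\le C\omega$ such that
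$$L(u+tz)\le b_t+Ct^2\omega\quad\text{on }X$$
for all small $t$ of either sign.

The next proof combines the monotonicity argument of [12] with a limit of multipliers, as in the perturbation theory of [2].

**Theorem 4.1** *In case (A) or (B), assume (P) and let $z$ be a corrector for $V$. Then (1.1)–(1.2) has exactly one solution $\dot u$, and $v_t\to\dot u$ strongly in $Y$ as $t\to0$.*

**Proof.** $1^\circ$. Put $X_0=\{Lu=b\}$ and
$$r_t=\frac{b_t-L(u+tz)}{t^2\omega}.$$
We have $r_t\ge-C$, and $r_t\to+\infty$ off $X_0$. By (4.1), $r_t+r_{-t}\le C$ on $X_0$, so $|r_t|\le C_0$ there.

Proposition 3.1 now shows that $Lz=b'$ a.e. on $X_0\cap X'$, and that $r_t$ converges a.e. on this set. In view of (2.1), $z$ satisfies (1.1). By (P), the solutions of (1.1) are exactly the elements of $z+Y_e$. The Lax–Milgram lemma gives a unique solution $\dot u$ of (1.1)–(1.2).

$2^\circ$. Let $R_t=(J_t'(u_t)-J'(u))/t$, that is,
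$$R_tg=\int\Big(A_t\nabla v_t+\frac{A_t-I}t\nabla u\Big)\cdot\nabla g-f\int\frac{j_t-1}t\,g .$$
Let $\nu$ be any multiplier with $\omega\nu$ bounded. Test the two multiplier identities with $u_t-u-tz$ and use $\nu_t(b_t-Lu_t)=0$. This gives
$$R_t(v_t-z)+\frac1{t^2}\int_X\nu(b_t-Lu_t)=\int_X(\nu-\nu_t)\omega r_t\le\int_X(\nu-\nu_t)\omega\min(r_t,C_0).\tag{4.2}$$
The second term on the left is nonnegative and the right side is bounded. By coercivity, $v_t$ is bounded in $Y$.

$3^\circ$. Take any sequence $t\to0$. Pass to a subsequence along which $v_t\rightharpoonup v$, the conclusion of Proposition 4.1 holds, and $r_t$ converges on the atoms of $X_0$. Then $\nu L(v-z)=0$ a.e. on $X'$, so $v-z\in Y_e$ by (P).

If $\xi\in\mathcal D$, compactness gives $\delta>0$ such that $L\xi=0$ on $\{b-Lu<\delta\}$. Since $b_t-Lu_t\to b-Lu$ uniformly, $\nu_tL\xi=\nu L\xi=0$ for small $t$. Thus $R_t\xi=0$. Passing to the limit and using density, we obtain (1.2). Hence $v=\dot u$.

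$4^\circ$. Use this limit multiplier in (4.2). The functions $\min(r_t,C_0)$ converge boundedly a.e., so the right side tends to zero. Hence $\limsup R_t(v_t-z)\le0$. By (1.2), $R_t(\dot u-z)\to0$. Subtracting, we find
$$\limsup\int A_t\nabla v_t\cdot\nabla(v_t-\dot u)\le0 .$$
This proves strong convergence along the subsequence. The original sequence was arbitrary, so the theorem follows. □

## 5 Sections without bridges

For $x\in\Omega$ put
$$U_i=u-c_i,\qquad p_i(x)=x-U_i(x)\nabla u(x).$$
By (2.1), $p_i=\pi_i$ on $Q_i\cap\Omega$. Unlike $\pi_i$, the map $p_i$ has no jumps, and this makes it suitable for building a corrector.

We write $S(x,y)=(x-y)\cdot(V(x)-V(y))$ and note that
$$|S(x,y)-S(x,y')|\le(\operatorname{Lip}V)\,|y-y'|\,(|x-y|+|x-y'|).\tag{5.1}$$

**Proposition 5.1** *In case (A), a corrector is given by*
$$z=\sum_i\chi_i\,\nabla u\cdot(V-V\circ p_i)\in H_0^1(\Omega),$$
*where the $\chi_i$ are suitable cutoffs equal to 1 near $Q_i$. If $m=0$ and $\operatorname{Lip}V\le1$, then Definition 4.1 holds for $|t|\le1/2$, and its constants and $\|z\|_Y$ are bounded in terms of $N$, $f$ and $\operatorname{diam}\Omega$.*

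**Proof.** Choose $\delta>0$ so that the $Q_i$ are more than $4\delta$ apart. Let $\chi_i$ be smooth, equal to 1 within distance $\delta$ of $Q_i$ and to 0 beyond distance $2\delta$. If $m=0$, take $\delta=\infty$ and $\chi_0=1$.

In the $3\delta$-neighbourhood of $Q_i$ we have $|U_i|\le d_i\le Cd$. Apply (F1) to $\zeta U_i$, where $\zeta$ is a test function on that neighbourhood. We obtain there, across $\partial\Omega$ as well,
$$\Delta(\tfrac12U_i^2)=1_\Omega\,(|\nabla u|^2+U_i\Delta u)\in L^\infty .\tag{5.2}$$
Consequently $U_iD^2u=D^2(\frac12U_i^2)-\nabla u\otimes\nabla u$ is square integrable on $\Omega\cap\operatorname{supp}\chi_i$.

The function $z_i=\nabla u\cdot(V-V\circ p_i)$ satisfies
$$|z_i|\le C|U_i|,\qquad|\nabla z_i|\le C(1+|U_i||D^2u|).$$
Thus $|z|\le Cd$ and $z\in H_0^1(\Omega)$.

The constraints on the atoms, and the $i$-th constraint at distance at least $\delta$ from $Q_i$, have uniformly positive slack. They hold for small $t$. It remains to consider $x\in\Omega$ within distance $\delta$ of $Q_i$.

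For $y\in H_i$ put $q=|\cdot-y|^2-U_i^2\ge0$ and $\rho=\sqrt{q(x)}$. Then $\nabla q(x)=2(p_i(x)-y)$, and $\Delta q$ is bounded on $B(x,\delta)$ by (5.2). If $\rho\le\delta$, use (F3) with $s=\rho$, or with $s\downarrow0$ when $\rho=0$. This gives
$$|p_i(x)-y|\le C\rho .$$
The estimate also holds if $\rho>\delta$, since then $|x-y|\le\rho+|U_i(x)|\le C\rho$.

At $x$ we have $U_iz=S(x,p_i(x))$. By (5.1),
$$\begin{aligned}|T_tx-T_ty|^2-(U_i+tz)^2&\ge\rho^2+2t\big(S(x,y)-S(x,p_i(x))\big)-t^2z^2\\&\ge\rho^2-C|t|\rho|x-y|-Ct^2|x-y|^2\\&\ge-C't^2|x-y|^2 .\end{aligned}$$
Hence $|U_i+tz|\le(1+Ct^2)|T_tx-T_ty|$. Minimizing over $y$ gives the required inequality.

For $m=0$, (5.2) holds on all of $\mathbb R^N$ and $\|D^2(u^2)\|_2=\|\Delta(u^2)\|_2$. This gives the stated dependence of the constants. □

We can now state the first main result.

**Theorem 5.1** *Let $f>0$ be constant and let $\Omega\subset\mathbb R^N$ be a section without bridges, for instance any bounded open set with zero boundary values. Let $V$ be Lipschitz.*

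*(i) We have $u_t=u+t\dot u+o(t)$ in $Y$, where $\dot u$ is the unique solution of (1.1)–(1.2). In particular, $\dot u$ is linear in $V$.*

*(ii) The minimal energy has the expansion*
$$\begin{aligned}J(u_{T_t\Omega})={}&J_t(u)-\sum_i\int_{Q_i\cap\Omega}|\mu|\,(t\,d_i'+t^2d_i'')\\&+t^2\int\Big(\tfrac12|\nabla\dot u|^2+A'\nabla u\cdot\nabla\dot u-f\dot u\operatorname{div}V\Big)+o(t^2),\end{aligned}$$
*in which $J_t(u)$ is analytic in $t$.*

*(iii) If $m=0$, the map $\Phi(\theta)=u_{(I+\theta)\Omega}\circ(I+\theta)$ satisfies*
$$\|\Phi(\theta_1)-\Phi(\theta_2)\|_Y\le C(N,f,\operatorname{diam}\Omega)\operatorname{Lip}(\theta_1-\theta_2)$$
*whenever $\operatorname{Lip}\theta_1,\operatorname{Lip}\theta_2\le1/8$. It is Fréchet differentiable at $0$ on $C^{1,\alpha}(\bar B;\mathbb R^N)$, for every ball $B\supset\bar\Omega$ and $0<\alpha\le1$.*

**Proof.** Part (i) follows from Theorem 4.1 and Proposition 5.1.

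Without bridges the multiplier is unique. It equals $|\mu|$ on $X_0$ and zero elsewhere. By (4.2) and (i), $\int_X\nu(b_t-Lu_t)=o(t^2)$. Hence
$$J'(u)(u_t-u)=-\int_X\nu(b_t-b)+o(t^2).$$
Insert this in the exact Taylor formula for the quadratic functional $J_t$ at $u$. Since $r_t$ is bounded on $X_0$, Proposition 3.1 and dominated convergence give (ii).

If $m=0$, all constants in step $2^\circ$ of Theorem 4.1 are uniform. Thus $\|\Phi(\theta)-\Phi(0)\|_Y\le C\operatorname{Lip}\theta$ for $\operatorname{Lip}\theta\le1/2$. Apply this to the section $(I+\theta_1)\Omega$ and the field $(\theta_2-\theta_1)\circ(I+\theta_1)^{-1}$ to get the estimate in (iii).

This estimate makes the convergence in (i) uniform on compact sets of directions. The unit ball of $C^{1,\alpha}(\bar B)$ is compact in $W^{1,\infty}(B)$, and Fréchet differentiability follows. □

## 6 Plane sections with bridges

We now assume (B). By (2.3), $\Delta u$ is bounded in $\Omega$, so $u\in C^1(\bar\Omega)$. Gradients on $\partial\Omega$ are taken from inside. Put $s_i=d_i-|U_i|\ge0$.

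**Proposition 6.1** *(i) For $i\ne j$, the set $Q_i\cap Q_j$ is the union of the bridges between $H_i$ and $H_j$. It meets no third set $Q_l$.*

*(ii) The map $\pi_i$ is Lipschitz near $Q_i$. There is a Lipschitz function $Z_i$ on $\mathbb R^2$, zero on $H_i$, which near $Q_i$ equals $\alpha_iU_i$, where $\alpha_i=S(x,\pi_ix)/d_i^2$. For small $t$ it satisfies*
$$|U_i+tZ_i|\le d_i^t-\tfrac12s_i+Ct^2\quad\text{in }\Omega .\tag{6.1}$$

**Proof.** A bridge is a shortest segment between two of the sets $H_i$. It is therefore normal to $\partial\Omega$, and its prolongation enters the interior of $H$, where $u$ is locally constant. Consequently, a segment of slope $\pm1$ that starts on $H$ has no interior point in $H$.

It follows that the formula for $\pi_i$ in (2.1) holds on $Q_i\cap\bar\Omega$. So all the points $\pi_lx$ with $x\in Q_l$ lie with $x$ on one segment of slope one. There are at most two of them, and if there are two, $x$ lies between them. This proves (i).

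For (ii), we claim that for some $c>0$ and all $x$ near $Q_i$,
$$|x-y|^2\ge d_i(x)^2+c|y-\pi_ix|^2\qquad\forall\,y\in H_i.\tag{6.2}$$
For $c<1$, this says that $\pi_ix$ is still a nearest point for $\pi_ix+(x-\pi_ix)/(1-c)$. We first check it at each $x\in Q_i$, with $c$ depending on $x$.

- If $x\in H_i$, it is obvious.
- If $x\in\Omega$, apply (F3) to $|\cdot-y|^2-U_i^2$ as in Proposition 5.1, with $d(x)$ in place of $\delta$.
- If $x\in H_j$ with $j\ne i$, then $x$ ends a bridge. Take a ball of radius $r$ in $H_j$ that touches $\partial H_j$ at $x$. Its centre lies on the prolongation of the bridge, at distance $\ell_{ij}+r$ from $H_i$. So the segment can be prolonged as required.

Thus, for $x\in Q_i\cap\bar\Omega$, the $C^2$ function $|x-\cdot|^2$ has a unique and nondegenerate minimum on $\partial H_i$. These properties persist for nearby $x$, and compactness gives (6.2).

Adding (6.2) at two points shows that $\pi_i$ is Lipschitz. The function $Ua\cdot a'/s^2$ is Lipschitz on the cone $|U|,|a|,|a'|\le Cs$. Hence $\alpha_iU_i$ is Lipschitz near $Q_i$, and we let $Z_i$ be a Lipschitz extension.

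By (5.1) and (6.2), $d_i^t\ge d_i(1+t\alpha_i-Ct^2)$ near $Q_i$. There we also have $|U_i+tZ_i|=(d_i-s_i)(1+t\alpha_i)$, which gives (6.1). Away from $Q_i$, (6.1) holds for small $t$ because $s_i$ has a positive lower bound. □

By (2.1), $Z_i=\nabla u\cdot(V-V\circ\pi_i)$ on $Q_i\cap\Omega$. The next proposition shows that in the plane a variation of finite energy cannot open a bridge.

**Proposition 6.2** *Let $w\in Y$, and let $g_0,\dots,g_m$ be Lipschitz functions with $g_l=c_l(w)$ on $H_l$. Suppose that for a.e. $x$ with $\mu(x)\ne0$ there is an $l$ with $x\in Q_l$ and $w(x)=g_l(x)$. Then $g_i-g_j$ has a zero on every bridge between $H_i$ and $H_j$.*

**Proof.** Suppose that it has no zero on a bridge $\Sigma$. Choose a neighbourhood $O$ of $\Sigma$ which meets no third $Q_l$ and on which $|g_i-g_j|$ has a positive lower bound. The function
$$\theta=\frac{w-g_i}{g_j-g_i}\in H^1(O)$$
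equals 0 on $H_i$ and 1 on $H_j$. It belongs to $\{0,1\}$ a.e. on $\{\mu\ne0\}$.

Let $\zeta\in C_c^\infty(O)$ equal 1 near $\Sigma$. By Proposition 2.2, $\zeta\operatorname{dist}(\theta,\{0,1\})\in H_0^1(E)$. A slight prolongation $\Sigma'$ of $\Sigma$ at both ends does not meet $E$. So the trace of $\theta$ on $\Sigma'$ takes only the values 0 and 1, and it takes each of them on an interval. This is impossible, because an integer-valued $H^{1/2}$ function on an interval is constant [3]. □

Property (P) follows. Indeed, for $w$ as in (P), the choice $g_l=c_l(w)$ shows that $c_i(w)=c_j(w)$ whenever $Q_i$ meets $Q_j$. Hence some $\chi\in\mathcal D$ has the same constants as $w$, and Proposition 2.2 applies to $w-\chi$.

**Theorem 6.1** *In case (B), suppose that $v_t$ is bounded in $Y$ along some sequence $t\to0$. Then there are numbers $k_0=0,k_1,\dots,k_m$ such that*
$$k_j-k_i=\frac{q-p}{|q-p|}\cdot(V(q)-V(p))\tag{6.3}$$
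*for every bridge $[p,q]$ with $p\in H_i$ and $q\in H_j$.*

**Proof.** Let $v$ be a weak limit, and put $k_i=c_i(v)$ and $g_i=k_i+Z_i$. By Proposition 4.1, the hypothesis of Proposition 6.2 holds with $w=v$. On a bridge, $\nabla u=(q-p)/|q-p|$, $\pi_i=p$ and $\pi_j=q$. So $g_i-g_j$ is the constant $k_i-k_j+\nabla u\cdot(V(q)-V(p))$, which must vanish. □

For the converse we strengthen (6.3) to a second order condition.

**Theorem 6.2** *In case (B), suppose that there are numbers $k_0=0,k_1,\dots,k_m$ with*
$$c_j-c_i+t(k_j-k_i)\le\ell_{ij}^t+Ct^2\qquad(i\ne j)\tag{6.4}$$
*for all small $t$ of either sign. Then $v_t$ converges in $Y$ to the unique solution of (1.1)–(1.2).*

**Proof.** Put $z_i=k_i+Z_i$. It suffices to find $z\in Y$ with $c_i(z)=k_i$ and
$$|z-z_i|\le C\sqrt{s_i}\quad\text{in }\Omega,\qquad0\le i\le m.\tag{6.5}$$
Indeed, (6.1), (6.4) and Young's inequality then show that $z$ is a corrector, and Theorem 4.1 applies.

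$1^\circ$. Fix $i\ne j$ and put $G=s_i+s_j$. We claim that, uniformly in $\varepsilon>0$,
$$|z_i-z_j|\le C\sqrt G\ \text{ in }\Omega,\qquad\int_\Omega\frac{|\nabla s_i|^2+|\nabla s_j|^2}{G+\varepsilon}\le C.\tag{6.6}$$

Only a neighbourhood of $Q_i\cap Q_j$ matters. We may therefore assume that this set is nonempty and that $c_j-c_i=\ell_{ij}$. At the ends of each bridge, $\nabla u$ is a unit normal to $\partial\Omega$. Hence $c_i\le u\le c_j$ in a small neighbourhood of $Q_i\cap Q_j$. There,
$$s_i=c_i+d_i-u,\qquad s_j=u-c_j+d_j,\qquad G=d_i+d_j-\ell_{ij}.$$

Let $\gamma=\alpha_id_i+\alpha_jd_j+k_i-k_j$. The inequality $d_i^t+d_j^t\ge\ell_{ij}^t$, together with (4.1) and (6.4), gives $G+t\gamma\ge-Ct^2$ for both signs of $t$. Thus $|\gamma|\le C\sqrt G$. Since $z_i-z_j=\gamma-\alpha_is_i-\alpha_js_j$, the first bound follows.

With signed distances in place of $d_i$ and $d_j$, the function $G$ extends across $\partial\Omega$ as a $C^{1,1}$ function near $Q_i\cap Q_j$. The extension is nonnegative, because $d_i(x)\ge\ell_{ij}+\operatorname{dist}(x,\partial H_j)$ for $x\in H_j$, and likewise with $i$ and $j$ exchanged. By (F3), $|\nabla G|^2\le CG$ in a smaller neighbourhood.

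Let $\zeta$ be a cutoff supported in that neighbourhood and away from $H_j$. Test the bounded function $\Delta s_i$ with $\zeta^2s_i/(G+\varepsilon)\in H_0^1(\Omega)$. Since $0\le s_i\le G$, we get
$$\int_\Omega\frac{\zeta^2|\nabla s_i|^2}{G+\varepsilon}\le C+\int_\Omega\frac{\zeta^2|\nabla s_i||\nabla G|}{G+\varepsilon}\le C'+\frac12\int_\Omega\frac{\zeta^2|\nabla s_i|^2}{G+\varepsilon}.$$
The same argument applies to $s_j$ away from $H_i$. As $\nabla s_i+\nabla s_j=\nabla G$, this proves (6.6).

$2^\circ$. Define on $\Omega$
$$\beta_i=\frac{(s_i+\varepsilon)^{-1}}{\sum_l(s_l+\varepsilon)^{-1}},\qquad z^\varepsilon=\sum_i\beta_iz_i .$$
For $i\ne j$ we have $\beta_i\le(s_j+\varepsilon)/(s_i+s_j+2\varepsilon)$. By (6.6), $|z^\varepsilon-z_i|\le C\sqrt{s_i+\varepsilon}$. Moreover,
$$\nabla z^\varepsilon=\sum_i\beta_i\nabla z_i+\sum_{i\ne j}\beta_i\beta_j(z_i-z_j)\frac{\nabla s_j}{s_j+\varepsilon}.$$
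Each term of the last sum is bounded by $C|\nabla s_j|/\sqrt{s_i+s_j+2\varepsilon}$. So $z^\varepsilon$ is bounded in $H^1(\Omega)$.

A weak limit $z$ satisfies (6.5) and has trace $k_i$ on $\partial H_i$. Extended by these constants, it belongs to $Y$. □

For a pair with $c_j-c_i=\ell_{ij}$, let $\mathcal B_{ij}\subset H_i\times H_j$ be the set of pairs of endpoints of its bridges. We say that the wall has *quadratic growth* if, for every such pair and some $c>0$,
$$|y'-y|\ge\ell_{ij}+c\operatorname{dist}\big((y,y'),\mathcal B_{ij}\big)^2$$
for all $(y,y')\in H_i\times H_j$ near $\mathcal B_{ij}$. This holds when each bridge is a nondegenerate minimum of the distance on $\partial H_i\times\partial H_j$. It also holds for concentric circles.

The two preceding theorems combine into the second main result.

**Theorem 6.3** *Let $f>0$ be constant, let $\Omega$ be a plane section of class $C^2$ whose wall has quadratic growth, and let $V$ be Lipschitz and of class $C^2$.*

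*If the linear system (6.3) has a solution, then $u_t=u+t\dot u+o(t)$ in $Y$, where $\dot u$ is the unique solution of (1.1)–(1.2). If it has none, then $\|u_t-u\|_Y/|t|\to\infty$ as $t\to0$.*

**Proof.** The second assertion is Theorem 6.1. For the first we verify (6.4), which is obvious for pairs with $c_j-c_i<\ell_{ij}$.

For the other pairs, let $(y,y')$ realize $\ell_{ij}^t$. Its distance $\delta$ from $\mathcal B_{ij}$ tends to zero with $t$. The right side of (6.3) is locally Lipschitz in the endpoints. By convexity of the norm,
$$\ell_{ij}^t\ge\ell_{ij}+c\delta^2+t(k_j-k_i)-C|t|\delta\ge\ell_{ij}+t(k_j-k_i)-C't^2 .$$
Theorem 6.2 now applies. □

**Remark 6.1** Every plane $C^2$ section with a hole has a bridge when the twist is large. To see this, fix a Lipschitz $\chi\in Y$ with $0\le\chi\le1$ and $\chi=1$ on the holes. If there is no bridge, (2.2) and (2.3) give
$$f\sum_{i\ge1}|H_i|\le\int|\nabla\chi|+\frac{|\Omega|}r ,$$
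which bounds $f$.

For a $C^2$ tube ($m=1$) there are two consequences. If the wall has a single, nondegenerate thinnest place, the derivative exists for every twist and every $C^2$ deformation. If it has two or more thinnest places, then at every sufficiently large twist the derivative fails to exist for some smooth deformation. Any field that changes the length of one bridge to first order and vanishes near another will do.

**Remark 6.2** Let $\Omega=\{r<|x|<R\}\subset\mathbb R^2$, with the inner disc as hole, and let $f\ge2/r$. Then $u=R-|x|$ in $\Omega$. A multiplier is given by $\nu(x,0,+)=f-1/|x|$ and $\nu(0,1)=\pi r^2f-2\pi r$. Every radial segment across the wall is a bridge.

By Theorem 6.3, the material derivative exists in $H^1$ exactly when $e\cdot(V(Re)-V(re))$ is independent of the unit vector $e$. In particular, it does not exist when the hole is moved off centre.

**Remark 6.3** Without quadratic growth, Theorems 6.1 and 6.2 remain valid, but they do not decide the cases where (6.3) holds and (6.4) fails. We make no claim about bridges in rough sections or in dimension $N\ge3$.
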